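\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KL}[2]{D(#1\,\Vert\,#2)}

\title{A short convergence proof for the EM reaction network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virinchi, Behera and Gopalkrishnan designed a reaction network that runs a continuous-time Expectation-Maximization algorithm. Their main theorem says that relative entropy decreases along its trajectories, and that every trajectory converges to a critical point. The theorem is false as printed: it needs a condition on the rates, and even a bounded trajectory can fail to converge. We prove that, under the rate condition, the conclusions of the theorem hold for a trajectory if and only if it has a cluster point with all concentrations positive. The proof takes about a page. It uses one identity, which writes the mass-action equations as a gradient system, and the classical inequality of \L ojasiewicz.
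\end{abstract}

\section{Introduction}
Suppose that a model predicts a vector of counts $y(\theta)$, and that we see only a linear image $\SM x$ of the true counts $x$. The geometric form of the EM algorithm \cite{DLR,CT,Amari} fits the model by lowering the relative entropy $D=\KL{x}{y(\theta)}$, alternately in $x$ and in $\theta$. Virinchi, Behera and Gopalkrishnan \cite{VBG} found a reaction network that makes both updates at once. We borrow their running example.

\begin{example}\label{ex:die}
A die has three faces with expected counts $y(\theta)=(\theta_1^2,\theta_1\theta_2,\theta_2^2)$. We are told $x_1+x_2$ and $x_1+x_2+x_3$. The network for this problem has the equations
\[
\dot x_1=-\dot x_2=\theta_1x_2-\theta_2x_1,\quad \dot x_3=0,\quad
\dot\theta_1=2x_1+x_2-2\theta_1^2-\theta_1\theta_2,\quad
\dot\theta_2=2x_3+x_2-2\theta_2^2-\theta_1\theta_2 .
\]
The derivative of $D$ with respect to $x$ in the direction $(1,-1,0)$ is $\log(\theta_2x_1)-\log(\theta_1x_2)$, which is a positive multiple of $-\dot x_1$. Also $\partial D/\partial\theta_i=-\dot\theta_i/\theta_i$. So each of the three free coordinates moves against its own partial derivative.
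\end{example}

The main result of \cite{VBG}, their Theorem 12, makes four assertions about every trajectory with positive initial condition:
\begin{enumerate}
\item[(i)] $\dot D\le0$, with equality exactly when $x$ and $y(\theta)$ are information projections of each other.
\item[(ii)] The trajectory has a limit $(\hat x,\hat\theta)$.
\item[(iii)] If $\hat\theta$ is positive, then $\nabla_\theta D=0$ at the limit.
\item[(iv)] At the limit, $\nabla_xD$ is perpendicular to $\ker\SM$.
\end{enumerate}
This cannot be proved as it stands. Assertion (i) needs a condition on the rates (Example~\ref{ex:rates}), which the default rates of \cite{VBG} satisfy. The argument given for (ii) assumes that a decreasing function which is bounded below eventually has derivative zero. In fact (ii) fails for a four-sided die with the default rates (Example~\ref{ex:escape}), and assuming boundedness does not repair it (Example~\ref{ex:bounded}).

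Under the rate condition, Theorem~\ref{thm:main} proves (i) for every trajectory, and proves (iii) and (iv) whenever the limit and the gradient in question exist. It proves (ii) as soon as the trajectory has one positive cluster point. This hypothesis is also necessary for (ii) and (iv) to hold together, so the theorem covers every trajectory for which the original statement is true.

The proof in \cite{VBG} rests on separate convergence theorems for the two halves of the network. These in turn use Birch's theorem, primality of binomial ideals, and the persistence theory of siphons. We use none of these. The observation in Example~\ref{ex:die} holds in general (Lemma~\ref{lem:grad}), and it gives (i), (iii) and (iv) directly. The \L ojasiewicz inequality enters only for (ii). The whole proof is in Subsections~\ref{sub:grad} and~\ref{sub:conv}.

\section{Preliminaries}
\textbf{Notation:} A vector is \textbf{positive} if all its entries are. Logarithms and quotients of vectors are taken entrywise, and $x^b=\prod_jx_j^{b_j}$. We split a vector into its positive and negative parts as $b=b^+-b^-$. A matrix $A$ has rows $a_{i.}$ and columns $a_{.j}$. A \textbf{cluster point} of a curve $z(t)$ is a limit of $z(t_k)$ along some sequence $t_k\to\infty$. The cluster points of a bounded continuous curve form a connected set, so the curve converges if it has only finitely many.

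\subsection{Information Geometry}
For $x\in\RR^n_{\ge0}$ and $y\in\RR^n_{>0}$, the \textbf{extended relative entropy} is
\[
\KL{x}{y}=\sum_{j}\Big(x_j\log\frac{x_j}{y_j}-x_j+y_j\Big),\qquad 0\log0=0 .
\]
Each summand is nonnegative. The function is convex in $x$. It is also convex in $\log y$, being an affine function plus a sum of exponentials.

\begin{definition}
An \textbf{E-Projection} of $y$ to a set $X$ is a minimizer of $\KL{\cdot}{y}$ on $X$. An \textbf{M-Projection} of $x$ to a set $Y$ is a minimizer of $\KL{x}{\cdot}$ on $Y$.
\end{definition}

\subsection{Reaction Network Theory}
Under \textbf{mass-action kinetics}, a reaction $\alpha\to\beta$ with rate $k>0$ contributes $k\,w^\alpha(\beta-\alpha)$ to the time derivative of the concentration vector $w$. A reaction that is listed twice contributes twice. A \textbf{steady state} is a zero of the resulting polynomial vector field, and a \textbf{boundary steady state} is a nonnegative one with a zero entry. If a solution converges, its limit is a steady state. Every negative term in $\dot w_i$ is divisible by $w_i$, so a solution that starts positive stays positive for as long as it exists.

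\subsection{Analytic Functions}
We quote one result, from \cite{Loj65}; see also \cite[Section 6]{BM}.

\begin{theorem}[\L ojasiewicz inequality]\label{thm:loj}
Let $F$ be real analytic near $z^*\in\RR^N$. There are $C>0$ and $\gamma\in(0,\frac12]$ such that $|F(z)-F(z^*)|^{1-\gamma}\le C\,|\nabla F(z)|$ for all $z$ in a neighborhood of $z^*$.
\end{theorem}

\section{Main}
\subsection{The EM network is a gradient system}\label{sub:grad}
\textbf{The scheme of \cite{VBG}:} The model is $y(\theta)=(c_1\theta^{a_{.1}},\dots,c_n\theta^{a_{.n}})$, where $A\in\ZZ_{\ge0}^{m\times n}$ and $c\in\RR^n_{>0}$. The observations confine $x$ to $H_{x_0}=\{x\in\RR^n_{\ge0}\mid\SM x=\SM x_0\}$, where $\SM$ is an integer matrix and $x_0$ is positive. Let $\mathcal B=\{b_1,\dots,b_r\}$ be a basis of $\ker\SM$ consisting of integer vectors. (A lattice basis is taken in \cite{VBG}; we do not need this.) The system $\operatorname{EM}(A,\mathcal B)$ has species $X=(X_1,\dots,X_n)$ and $\Theta=(\theta_1,\dots,\theta_m)$, and two kinds of reactions.
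\begin{enumerate}
\item For $1\le j\le n$:
\[
X_j\xrightarrow{k_j}X_j+a_{.j}\cdot\Theta,\qquad a_{.j}\cdot\Theta\xrightarrow{c_jk_j}0 .
\]
\item For $1\le l\le r$:
\[
b_l^+\cdot X+d_l\cdot\Theta\xrightarrow{k_l^+}b_l^-\cdot X+d_l\cdot\Theta,\qquad
b_l^-\cdot X+e_l\cdot\Theta\xrightarrow{k_l^-}b_l^+\cdot X+e_l\cdot\Theta ,
\]
with any rates and any catalysts $d_l,e_l\in\ZZ^m_{\ge0}$ such that $(k_l^-/k_l^+)\,\theta^{e_l-d_l}=y(\theta)^{b_l}$.
\end{enumerate}
The \textbf{default choice} is $k_j=k_l^+=1$, $k_l^-=c^{b_l}$, $d_l=(Ab_l)^-$ and $e_l=(Ab_l)^+$. We allow every choice in which reactions that produce the same parameter have the same rate:
\begin{equation}\label{eq:rates}
\text{there are }\kappa_1,\dots,\kappa_m>0\text{ such that }k_j=\kappa_i\text{ whenever }a_{ij}>0 .
\end{equation}
Write $y=y(\theta)$, and let $u_l=k_l^+\theta^{d_l}x^{b_l^+}$ and $v_l=k_l^-\theta^{e_l}x^{b_l^-}$. The mass-action equations are then
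\[
\dot x=\sum_l(v_l-u_l)\,b_l,\qquad \dot\theta_i=\kappa_i\,a_{i.}\cdot(x-y).
\]

We put $x=x_0+\sum_l\xi_lb_l$ and use $z=(\xi,\theta)$ as coordinates. Let $U\subseteq\RR^{r+m}$ be the open set on which $x$ and $\theta$ are positive. The function $F(z)=\KL{x}{y(\theta)}$ is nonnegative and real analytic on $U$.

\begin{lemma}\label{lem:grad}
There are positive continuous functions $\mu_1,\dots,\mu_{r+m}$ on $U$ such that the mass-action equations read $\dot z_p=-\mu_p(z)\,\partial_pF(z)$. In particular,
\begin{equation}\label{eq:diss}
-\dot F=\sum_p\mu_p\,(\partial_pF)^2=\sum_p\dot z_p^{\,2}/\mu_p .
\end{equation}
\end{lemma}
\begin{proof}
The condition on the catalysts says that $u_l/v_l=(x/y)^{b_l}$. Hence
\begin{equation}\label{eq:partials}
\frac{\partial F}{\partial\xi_l}=b_l\cdot\log\frac xy=\log u_l-\log v_l,\qquad
\theta_i\frac{\partial F}{\partial\theta_i}=-a_{i.}\cdot(x-y).
\end{equation}
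For the coordinate $\theta_i$ take $\mu=\kappa_i\theta_i$. For the coordinate $\xi_l$ we have $\dot\xi_l=v_l-u_l$, so take the logarithmic mean $\mu=\int_0^1u_l^sv_l^{1-s}\,ds$, which satisfies $\mu\,(\log u_l-\log v_l)=u_l-v_l$.
\end{proof}

\subsection{One positive cluster point gives convergence}\label{sub:conv}
\begin{theorem}\label{thm:main}
Assume \eqref{eq:rates}. Let $(x(t),\theta(t))$ be a trajectory of $\operatorname{EM}(A,\mathcal B)$ with positive initial condition and $x(0)\in H_{x_0}$. It is defined for all $t\ge0$, and:
\begin{enumerate}
\item $\frac{d}{dt}\KL{x(t)}{y(\theta(t))}\le0$. Equality holds iff $x(t)$ is the E-Projection of $y(\theta(t))$ to $H_{x_0}$ and $y(\theta(t))$ is the M-Projection of $x(t)$ to $y(\RR^m_{>0})$.
\item If the trajectory has a positive cluster point, then it converges to that point.
\item If the trajectory converges to $(\hat x,\hat\theta)$ and $\hat\theta$ is positive, then $\nabla_\theta D=0$ there.
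\item If the trajectory converges to $(\hat x,\hat\theta)$ and $\nabla_xD=\log(\hat x/y(\hat\theta))$ is defined there, then $(\hat x,\hat\theta)$ is positive and $\nabla_xD$ is perpendicular to the stoichiometric subspace $\operatorname{span}\mathcal B=\ker\SM$.
\end{enumerate}
Thus assertions (i)--(iv) all hold for the trajectory iff it has a positive cluster point.
\end{theorem}

\begin{proof}
Let $F_0$ be the initial value of $F$. By \eqref{eq:diss}, $F\le F_0$ and $\int_0^t\dot\theta_i^2/\theta_i\le\kappa_iF_0$. The Cauchy--Schwarz inequality gives $\sqrt{\theta_i(t)}\le\sqrt{\theta_i(0)}+\frac12\sqrt{\kappa_iF_0t}$. So $\theta$ and $y$ are bounded on bounded time intervals. So is $x$, because $x_j\log(x_j/y_j)-x_j\le F_0$. Hence the solution exists for all $t\ge0$.

(1) By \eqref{eq:diss}, $\dot F\le0$, with equality iff $\nabla_\xi F=0$ and $\nabla_\theta F=0$. A convex function is minimized at an interior point exactly when its gradient vanishes there. Since $D$ is convex in $x$ and convex in $\log\theta$, these two equations are the two projection conditions.

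(2) Let $z^*\in U$ be the cluster point. Then $G(t)=F(z(t))-F(z^*)$ decreases to $0$. If $G$ reaches $0$, then $z$ is constant from that time on by \eqref{eq:diss}, and we are done. So assume $G>0$. Choose a closed ball $B\subset U$, with center $z^*$ and radius $\rho$, on which Theorem~\ref{thm:loj} applies. On $B$ all the $\mu_p$ lie between positive constants $\mu_-$ and $\mu_+$. Whenever $z(t)\in B$, therefore,
\[
-\dot G\ \ge\ \mu_-|\nabla F|^2\ \ge\ \frac{\mu_-}{\mu_+}\,|\nabla F|\,|\dot z|\ \ge\ \frac{\mu_-}{C\mu_+}\,G^{1-\gamma}\,|\dot z| .
\]
With $M=C\mu_+/(\gamma\mu_-)$ this says
\begin{equation}\label{eq:length}
|\dot z|\le-M\,\frac{d}{dt}G^\gamma .
\end{equation}
Since $z^*$ is a cluster point, there is a time $t_0$ with $|z(t_0)-z^*|+MG(t_0)^\gamma<\rho$. By \eqref{eq:length}, the path from $t_0$ until it first meets $\partial B$ has length at most $MG(t_0)^\gamma$, which is too short to reach $\partial B$. So the path stays in $B$ and has finite length. It therefore converges, and its limit is $z^*$.

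(3) The limit is a steady state, so $a_{i.}\cdot(\hat x-y(\hat\theta))=0$ for all $i$. Now use the second formula in \eqref{eq:partials}, which remains valid when $x$ has zero entries.

(4) The gradient is defined only if $\hat x$ and $y(\hat\theta)$ are positive. Each $\theta_i$ either divides some $y_j$ or is constant in time, so $\hat\theta$ is positive too. The limit is then a steady state in $U$. By Lemma~\ref{lem:grad}, $b_l\cdot\nabla_xD=\partial F/\partial\xi_l=0$ for all $l$.
\end{proof}

\subsection{Convergence can be checked in advance}
\begin{note}\label{note:finite}
A trajectory stays in its class $H_{x_0}\times(\theta(0)+\operatorname{im}A)$. \emph{If it is bounded and the class has finitely many boundary steady states, then it converges. If the class has none, the limit is positive.} Indeed, the $\mu_p$ are bounded along the trajectory, so $\dot z$ is square integrable by \eqref{eq:diss}. Since $\ddot z$ is bounded, $\dot z\to0$, and every cluster point is a steady state. Either one of them is positive and Theorem~\ref{thm:main} applies, or there are only finitely many.
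\end{note}

\begin{example}[contd.\ from Example~\ref{ex:die}]
Here $x$ is bounded, and so is $\theta$, because $\dot\theta_i\le2(x_1+x_2+x_3)-2\theta_i^2$. At a steady state in the class of a positive point,
\[
\theta_1(2\theta_1+\theta_2)=2x_1+x_2>0,\qquad \theta_2(2\theta_2+\theta_1)=2x_3+x_2>0,\qquad \theta_1x_2=\theta_2x_1 .
\]
So every such steady state is positive, and (i)--(iv) hold for every positive initial condition.

Example 11 of \cite{VBG} has the same model with $b_1=(1,1,-2)$, $x_1=x_2$ and $x_1+x_2+x_3=1$. Its only boundary steady state is $x=(0,0,1)$, $\theta=(0,1)$. So all its trajectories converge as well. A trajectory tending to that boundary point is reported in \cite{VBG}, and the gradient in (iv) is undefined there.
\end{example}

\begin{note}
\emph{If $x(t)$ has a positive cluster point, then so does $(x(t),\theta(t))$.} Along the corresponding sequence of times $\log y$ is bounded, because $D\le F_0$. Let $\theta^0=\theta(0)$, and write $\theta-\theta^0=Aw$ with $w$ a linear function of $\theta-\theta^0$. Along the sequence, for some constant $C'$,
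\[
\sum_i|\theta_i-\theta_i^0|\,\Big|\log\frac{\theta_i}{\theta^0_i}\Big|=w\cdot\log\frac{y(\theta)}{y(\theta^0)}\le C'\sum_i|\theta_i-\theta_i^0| .
\]
Each function $|\theta_i-\theta_i^0|\,(|\log(\theta_i/\theta_i^0)|-C')$ is bounded below, and tends to $+\infty$ as $\theta_i\to0$ or $\theta_i\to\infty$. Hence $\log\theta$ is bounded along the sequence, which proves the claim. In particular, (i)--(iv) always hold for fully observed data, where $x$ is constant.
\end{note}

\subsection{The hypotheses cannot be dropped}
The proofs above do not depend on this subsection.

\begin{example}[unequal rates]\label{ex:rates}
Let $\SM$ be the identity, $K=\operatorname{diag}(k_1,\dots,k_n)$ and $w=x-y(\theta)$. For arbitrary rates $k_j$,
\[
\dot D=-\sum_i\theta_i^{-1}\,(a_{i.}\cdot w)\,(Ka_{i.}\cdot w).
\]
If \eqref{eq:rates} fails for row $i$, then $a_{i.}$ and $Ka_{i.}$ are linearly independent. Choose $w$ making the $i$'th product negative. Set the other parameters to $1$, and take $\theta_i$ so small that the $i$'th term dominates. Finally scale $w$ down until $x=y(\theta)+w$ is positive. At this initial condition $\dot D>0$. So for fully observed data, (i) holds at all initial conditions only if \eqref{eq:rates} holds.
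\end{example}

\begin{example}[no steady state]\label{ex:escape}
Consider a four-sided die with $y(\theta)=\theta_3\,(\theta_1^2,\theta_1\theta_2,\theta_2^2,1)$. We observe $x_1-x_2$, $x_1-x_3$ and the total count, so $H_{x_0}$ is compact and $b_1=(1,1,1,-3)$. Make the default choice and start at $x(0)=(2,1,2,1)$. Then $x_1=x_3=x_2+1$ for all time. A limit would be a steady state, and so would satisfy
\[
2x_1+x_2=2y_1+y_2,\quad 2x_3+x_2=2y_3+y_2,\quad \textstyle\sum_jx_j=\sum_jy_j,\quad x_1x_2x_3=(\theta_1\theta_2x_4)^3 .
\]
The first two equations give $y_1=y_3$. Since $y_2^2=y_1y_3$, we get $y_1=y_2=y_3$ and $x_1+x_2+x_3=3y_2$. The third equation now gives $x_4=\theta_3$, and the fourth gives $x_1x_2x_3=y_2^3$. So $x_1,x_2,x_3$ have equal arithmetic and geometric means, contradicting $x_1\ne x_2$. Hence (ii) fails for every positive $\theta(0)$.
\end{example}

\begin{example}[a bounded trajectory with no limit]\label{ex:bounded}
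In this example three groups of species catalyze each other's decay in a cycle, and each group pulls a shared parameter $\phi$ towards a different value.

Let $\varepsilon=10^{-4}$ and $\lambda_i=1+i\varepsilon$ for $i=1,2,3$, and read subscripts modulo $3$. The parameters are $\theta_1,\theta_2,\theta_3,\phi$. Group $i$ consists of three $X$ species with model values $2\theta_i$, $\varepsilon\theta_i$ and $\lambda_i\phi\theta_i$. We observe the differences within each group, so $b_i$ is the indicator vector of group $i$. Take all $k_j=1$, $k_i^+=1$ and $k_i^-=2\varepsilon\lambda_i$, with catalysts
\[
d_i\cdot\Theta=3\theta_{i-1}+2\theta_{i+1},\qquad e_i\cdot\Theta=d_i\cdot\Theta+3\theta_i+\phi .
\]
Start the species of group $i$ at a common concentration $x_i$; they then remain equal. Put
\[
s_i=\theta_i/x_i,\qquad R=(x_1x_2x_3)^2,\qquad g_i=s_{i-1}^3s_{i+1}^2(1-2\varepsilon\lambda_i\phi s_i^3).
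\]
The mass-action equations become
\[
\dot x_i=-g_iRx_{i-1}x_i,\qquad
\dot s_i=3-(2+\varepsilon+\lambda_i\phi-g_iRx_{i-1})s_i,\qquad
\dot\phi=\sum_ix_i(1-\lambda_i\phi s_i).
\]
On the box $0<x_i\le\varepsilon$, $|s_i-1|\le0.01$, $|\phi-1|\le0.02$ we have $0.9\le g_i\le1.1$. Substitution shows that the vector field points strictly inward where $x_i=\varepsilon$, $s_i=1\pm0.01$ or $\phi=1\pm0.02$. We start in this box, so the trajectory stays in it and is bounded. Let $T=x_1+x_2+x_3$ and $q=(x_1,x_2,x_3)/T$.

\emph{Step 1: each $x_i$ tends to $0$, and no ratio $x_a/x_b$ tends to $\infty$.} The derivative $\frac{d}{dt}(1/R)=2\sum_ig_ix_{i-1}$ is bounded, so the new time $\tau=\int_0^tR$ tends to infinity. With primes denoting $d/d\tau$, we have $(\log x_i)'=-g_ix_{i-1}$. Suppose $\int x_i\,d\tau<\infty$. Then $x_{i+1}$ stays away from $0$, so $x_{i+2}$ decays exponentially, so $x_i$ stays away from $0$, a contradiction. Hence all three integrals diverge, and all $x_i\to0$.

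If $x_a/x_b\to\infty$, then eventually $(\log(x_{b+1}/x_{a+1}))'=g_{a+1}x_a-g_{b+1}x_b\ge x_a/2$, so $x_{b+1}/x_{a+1}\to\infty$. Applying this three times gives $x_b/x_a\to\infty$, which is absurd.

\emph{Step 2: if $q_1q_2q_3$ starts small enough, it tends to $0$.} We have
\[
(\log q_1q_2q_3)'=T\Big(-\sum_ig_iq_{i-1}+3\sum_ig_iq_iq_{i-1}\Big)\le T\Big(-0.9+3.3\sum_iq_iq_{i-1}\Big).
\]
On the boundary of the probability triangle $\sum_iq_iq_{i-1}\le\frac14$, so the last bracket is at most $-0.075$ there. By compactness it is at most $-0.05$ whenever $q_1q_2q_3$ is below some threshold. We start below that threshold. The claim follows because $\int T\,d\tau=\infty$.

\emph{Step 3: $\phi$ has no limit.} Suppose $\phi\to\hat\phi$. The equation for $s_i$ gives $s_i\to3/(2+\varepsilon+\lambda_i\hat\phi)$. The time $\sigma=\int_0^tT$ tends to infinity because $T\ge R$, and
\[
\frac{d\phi}{d\sigma}=\beta\cdot q+o(1),\qquad \beta_i=1-\frac{3\lambda_i\hat\phi}{2+\varepsilon+\lambda_i\hat\phi}.
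\]
Since $dq/d\sigma$ is bounded, $\beta\cdot q\to0$; otherwise $\phi$ would move by a fixed amount at arbitrarily late times. The $\beta_i$ are distinct, so the equation $\beta\cdot q=0$ has at most one solution on each edge of the triangle. By Step 2, $q$ then has finitely many cluster points, all on the boundary. So $q$ converges to a boundary point, and some ratio $x_a/x_b$ tends to $\infty$. This contradicts Step 1.
\end{example}

\section{Related work}
The network, its Lyapunov function, and the relation between $\dot\theta$ and $\nabla_\theta D$ are due to Virinchi, Behera and Gopalkrishnan \cite{VBG}. Theirs is the only earlier argument for (i)--(iv) that we know of. Singh et al.\ \cite{SWBG} later built a network for hidden Markov models, and proved that each half of it converges when the other half is held fixed.

Henriksson et al.\ \cite{HARY} showed that a lattice basis need not exclude boundary steady states, and used Markov bases to correct an earlier construction of Gopalkrishnan. The same issue affects Lemma 8 of \cite{VBG}, which our proof avoids. With $\theta$ held fixed the $X$ reactions are detailed balanced, and their global convergence is covered by recent preprints \cite{OAI,Lv}. Those results assume weak reversibility, which the coupled network lacks.

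Both of our tools are known. The use of the logarithmic mean to write detailed balanced kinetics as a gradient flow comes from Mielke \cite{Mielke}, and from Maas \cite{Maas} for Markov chains. Extents of reaction are classical coordinates for such a formulation; see Wang et al.\ \cite{Wang}. Lemma~\ref{lem:grad} observes that this structure survives when $y(\theta)$ moves. The finite-length argument in part (2) is that of \L ojasiewicz \cite{Loj84}, in the form given by Absil, Mahony and Andrews \cite{AMA}. Related inequalities are applied to the EM algorithm by Caprio and Johansen \cite{CJ}, and to a continuous-time difference-of-convex algorithm by Niu \cite{Niu}.

The cycle in Example~\ref{ex:bounded} is modeled on the three competing species of May and Leonard \cite{ML}. Bolte and Pauwels \cite{BP} construct a different bounded gradient flow without a limit, also using a metric that is singular at the boundary.

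\section{Discussion}
\subsection{Rate of convergence}
The proof also bounds the speed of approach to a positive limit. After time $t_0$ we have $\dot G\le-\mu_-C^{-2}G^{2-2\gamma}$, and \eqref{eq:length} gives $|z(t)-z^*|\le MG(t)^\gamma$. So the distance to the limit decays exponentially if $\gamma=\frac12$, and is $O(t^{-\gamma/(1-2\gamma)})$ otherwise. The constants depend on the trajectory, so this does not give the uniform rate asked for in \cite{VBG}.

\subsection{Limits on the boundary}
Theorem~\ref{thm:main} determines when (i)--(iv) hold together. It does not classify the trajectories that satisfy (ii) alone by converging to a boundary point. For these, Note~\ref{note:finite} gives only a sufficient condition. Example~\ref{ex:bounded} uses catalysts that the scheme allows but that are not the default ones. We do not know whether every bounded trajectory converges under the default choice.

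\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{Amari} S. Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.
\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
\bibitem{CJ} R. Caprio and A. M. Johansen. Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949, 2024.
\bibitem{CT} I. Csisz\'ar and G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Supplement 1 (1984), 205--237.
\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39 (1977), 1--38.
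\bibitem{HARY} O. Henriksson, C. Am\'endola, J. I. Rodriguez and P. Y. Yu. Maximum likelihood estimation of log-affine models using detailed-balanced reaction networks. arXiv:2411.07986, 2024.
\bibitem{Loj65} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.
\bibitem{Loj84} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984, 115--117.
\bibitem{Lv} H. Lv, C. Ni, M. Wang and S. He. Global convergence of detailed balanced mass action systems. arXiv:2610.30808, 2026.
\bibitem{Maas} J. Maas. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.} 261 (2011), 2250--2292.
\bibitem{ML} R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.} 29 (1975), 243--253.
\bibitem{Mielke} A. Mielke. A gradient structure for reaction-diffusion systems and for energy-drift-diffusion systems. \emph{Nonlinearity} 24 (2011), 1329--1346.
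\bibitem{Niu} Y.-S. Niu. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926, 2026.
\bibitem{OAI} OpenAI. Boundedness and persistence of weakly reversible mass-action systems. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem{SWBG} A. Singh, C. Wiuf, A. Behera and M. Gopalkrishnan. A reaction network scheme which implements inference and learning for Hidden Markov Models. arXiv:1906.09410, 2019.
\bibitem{VBG} M. Viswa Virinchi, A. Behera and M. Gopalkrishnan. A reaction network scheme which implements the EM algorithm. arXiv:1804.09062, 2018. Statement numbers refer to the arXiv version.
\bibitem{Wang} Y. Wang, C. Liu, P. Liu and B. Eisenberg. Field theory of reaction-diffusion: Law of mass action with an energetic variational approach. \emph{Phys. Rev. E} 102 (2020), 062147.
\end{thebibliography}
\end{document}
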